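# A sharp depth law for algorithm unrolling in linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unrolled network alternates learned maps with applications of the forward operator. Atchadé, Liu and Zhu showed that a depth of order $\log n$ is enough to learn from $n$ examples, assuming that the posterior mean equals the posterior mode. We determine the depth needed without that assumption. Take any prior on $\mathbb R^d$ with i.i.d., strongly log-concave, non-Gaussian coordinates. Take any bounded forward operator whose columns have average squared norm bounded below, and subject it to a random calibration error of small size $\tau$. We prove that the best excess Bayes risk per coordinate at depth $D$ is of exact order $\tau^2/D$, for all $D$ up to a constant fraction of $d$. The lower bound allows arbitrary layers, unlimited memory, and weights that store a number of bits about the operator proportional to $d$. For elastic-net priors the minimax excess risk is of order $1/n+\tau^2/D$, so the optimal depth is of order $\min(\tau^2n,d)$. Contractive gradient descent networks stay away from the Bayes risk at every depth.

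## 1. Introduction

In a statistical inverse problem, a signal $x\in\mathbb R^d$ is recovered from an observation $y$, where
$$x\sim\mu\propto e^{-\mathcal R(x)}dx,\qquad y\mid x\sim e^{-f(y|x)}dy .$$
The forward model $f$ is known. The central example is the linear model $b=Ax+w$ with standard Gaussian noise $w$. We write $\pi_y$ for the posterior distribution. Under squared loss the optimal reconstruction is its mean $m(y)$. We measure a reconstruction $\hat x$ by its excess risk per coordinate,
$$\mathcal E(\hat x)=\frac{\mathbb E\|\hat x-x\|^2-\mathbb E\|m(y)-x\|^2}{d}=\frac{\mathbb E\|\hat x-m(y)\|^2}{d}.$$

### 1.1. Learning the Bayes rule by unrolling

When $\mu$ is unknown but $n$ pairs $(x_i,y_i)$ are available, a common method is to fit a gradient descent network (GDN),
$$x^{(0)}=0,\qquad x^{(t+1)}=H_W\big(x^{(t)}-\gamma\nabla_xf(y|x^{(t)})\big),\qquad \hat x=x^{(D)},\tag{1}$$
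where $H_W$ is a neural network with weights $W$. The depth $D$ counts the uses of the forward model, and it drives the time and memory costs.

Atchadé, Liu and Zhu [2] asked how large $D$ should be. They recommend $D\asymp\log n/\log(1/\varrho)$, where $\varrho$ is the linear convergence rate of proximal gradient descent. That algorithm converges to the posterior mode, while least-squares training aims at the posterior mean. Their first assumption identifies the two, and they ask what happens without it.

### 1.2. Main contributions

Without that assumption, the required depth is exponentially larger, whatever the architecture.

- For every i.i.d. strongly log-concave non-Gaussian prior, and near every non-degenerate operator, the best excess risk at depth $D$ is of order $\tau^2/D$ (Theorem 1). For Gaussian priors it decays geometrically.
- The rate $1/D$ is achievable for all strongly log-concave priors and all smooth convex forward models, with no logarithmic factor (Theorem 2).
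- A GDN with a contractive $H_W$ has an error floor that neither depth nor data removes (Corollary 3).
- For elastic-net priors, the main example in [2], we find the minimax excess risk jointly in $n$ and $D$ (Corollary 4).

No constant depends on the dimension.

### 1.3. Related work

Geometric convergence in depth is known for unrolled sparse recovery [7]. For i.i.d. Gaussian designs, with $d\to\infty$ at fixed depth, Bayes approximate message passing is optimal among general first-order methods [6], and unrolled networks can learn it [12]. Those results rely on the symmetry of the design. Ours are non-asymptotic and hold near an arbitrary operator. The cost of depth through overfitting, a separate question raised in [2], is studied for looped networks in [18].

The closest lower bound is that of Amsel et al. [1]. They show that approximating the diagonal of a matrix to relative squared error $\varepsilon$ takes order $1/\varepsilon$ matrix-vector products. We show that every non-Gaussian posterior mean in our class contains such a problem. Conditioning a random matrix on adaptive products is a standard device in that literature [1, 5]. Ge, Lee and Lu [8] prove lower bounds for normalizing constants by hiding local perturbations in the potential. Here the prior is known and the likelihood is quadratic, so that mechanism is unavailable. Our proof also uses a weighted van Trees inequality (see [11]) and the Laha–Lukacs characterization of the normal law [14].

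The upper bound uses multilevel Monte Carlo [9] with levels coupled from the past as in [10]. Multilevel Langevin bounds for smooth potentials appear in [8, 10]. To handle non-smooth priors we evaluate gradients at random times, an idea related to randomized midpoint methods [16]. We analyze the scheme with a Lyapunov function of the type used for loopless SVRG [13]. Unrolled Markov chains are used in practice in [17].

### 1.4. Outline of the paper

Section 2 states the main results. Section 3 gives the general lower bound behind them, and Section 4 concludes. The proofs are in Appendix A.

### 1.5. Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\|\cdot\|_{\rm op}$ for the spectral norm, and $e_j$ for the canonical basis vectors. The symbols $\mathsf W_2$, $\mathrm{KL}$ and $\mathsf I$ denote the Wasserstein distance, relative entropy and mutual information.

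For a probability measure $\pi$, $\Sigma_\pi$ is its covariance. In integrals against $\pi$, the variable is $\xi$, and $\bar\xi$ is $\xi$ minus the mean of $\pi$. The third moment form is
$$\kappa_\pi(a,a',a'')=\int\langle a,\bar\xi\rangle\langle a',\bar\xi\rangle\langle a'',\bar\xi\rangle\,d\pi .$$

## 2. The depth needed to solve inverse problems

**H1.** The function $\mathcal R:\mathbb R^d\to\mathbb R$ is 1-strongly convex, that is, $\mathcal R-\|\cdot\|^2/2$ is convex.

**H2.** The observation is $y=(A,b)$, where
$$b=Ax+w,\qquad A=A_0(I+\tau K),\qquad K=\operatorname{diag}(\lambda)+G .$$
Here $A_0\in\mathbb R^{d_y\times d}$ is deterministic, $\|A_0\|_{\rm op}\le L$ for some $L\ge1$, $\tau\in(0,1]$, and $w\sim\mathbf N(0,I)$. The pair $Z=(\lambda,G)$ is obtained by drawing independent entries $\lambda_j\sim\mathbf N(0,1)$ and $G_{ij}\sim\mathbf N(0,1/d)$ and conditioning on
$$\mathcal C=\{\max\nolimits_j|\lambda_j|\le1,\ \|G\|_{\rm op}\le4\}.$$
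The variables $x,w,Z$ are independent.

**H3.** We have $\mu=\nu^{\otimes d}$ with $\nu$ non-Gaussian, and $\|A_0\|^2\ge\delta d$ for some $\delta>0$.

**Remark.** H2 describes a nominal instrument $A_0$ with small gain errors $\lambda$ and cross-talk $G$. We have $\|A-A_0\|_{\rm op}\le5L\tau$. The problem is not blind, because the network applies the true $A$ exactly.

The conditions on $A_0$ cover denoising, convolution with a fixed kernel, and inpainting or Fourier subsampling at a fixed ratio. Other noise levels and convexity constants are handled by rescaling. Priors $e^{-\mathcal R_0(Ox)}$ with $\mathcal R_0$ separable and $O$ orthogonal, as in [2], are handled by working in the basis $O$.

### 2.1. Unrolled networks

The weights of a network are a random element $W$ of a Polish space, with $(W,Z)$ independent of $(x,w)$. They include any training data and random seed.

A *network of depth $D$* receives $b$. At each layer $t\le D$, it computes a vector $v_t$ and receives $Av_t$, then computes a vector $u_t$ and receives $A^\top u_t$. Finally it outputs $\hat x$. Every computed vector is an arbitrary Borel function of $W$, $b$ and the products received so far. These functions may depend on $\mu$, $A_0$ and $\tau$.

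Since $\nabla_xf(y|v)=A^\top(Av-b)$, this class contains (1) for every $H_W$. It also contains untied and primal-dual networks, plug-and-play methods and diffusion solvers, when depth counts their applications of $A$ and $A^\top$. For a general forward model, depth $D$ means that $y$ is accessed only through $D$ evaluations of $\nabla_xf(y|\cdot)$.

The quantity $\mathsf I(W;Z)$ measures how much of the realized operator is stored in the weights. It is zero when each example comes with its own independent operator.

### 2.2. Matching bounds on the excess risk

**Theorem 1.** *Assume H1–H3. There are constants $c,C>0$, depending only on $(\nu,L,\delta)$, such that the following holds for all $d$ and all $\tau\le c$.*

1. *Every network of depth $1\le D\le cd$ with $\mathsf I(W;Z)\le cd$ satisfies*
$$\mathcal E(\hat x)\ge c\,\frac{\tau^2}{D}.$$
2. *For every $D\ge1$, some network of depth $D$ with deterministic weights satisfies*
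$$\mathcal E(\hat x)\le C\,\frac{\tau^2}{D}.$$

*Proof.* See Section A.4. ∎

We add four comments.

(a) Depth $d$ suffices to read all of $A$ and reach zero excess risk. So for $\varepsilon\le\tau^2$, the depth needed for excess risk $\varepsilon$ is of order $\min(\tau^2/\varepsilon,d)$.

(b) If $\nu$ is Gaussian, the mean is the mode, and proximal gradient descent gives $\mathcal E\le Ce^{-cD}$. Thus, among i.i.d. priors satisfying H1, a dimension-free depth $O(\log(1/\varepsilon))$ suffices if and only if the prior is Gaussian.

(c) The theorem also covers a single fixed operator, as in the linear model of [2]. Fix any family of at most $e^{cd}$ networks, for instance an architecture with $cd$ bits of weights. Let $W$ select the best member for the realized $A$. Then $\mathsf I(W;Z)\le cd$. Hence there is one operator within $5L\tau$ of $A_0$ for which every member has excess risk at least $c\tau^2/D$.

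(d) Some limit on $\mathsf I(W;Z)$ is necessary. With unrestricted layers, a network that stores $A$ can output $m(y)$ directly.

The upper bound is a case of the following result, which also allows a misspecified prior.

**Theorem 2.** *Let $\mu$ be arbitrary, let $\hat\mu$ be a prior satisfying H1, and let $D\ge1$.*

1. *Suppose that every $f(y|\cdot)$ is convex with an $M$-Lipschitz gradient, where $M\ge1$. There is a randomized network of depth $D$, built from $\hat\mu$ and $M$, such that for an absolute constant $C$,*
$$\mathcal E(\hat x)\le C\Big(\frac MD+\frac{\mathrm{KL}(\mu|\hat\mu)}d\Big).$$
2. *Assume H2 with $\tau\le1/(35L^2)$. There is a randomized network of depth $D$, built from $\hat\mu$ and $A_0$, such that for a constant $C$ depending only on $L$,*
$$\mathcal E(\hat x)\le C\Big(\frac{\tau^2}D\Big(1+\frac{\mathbb E\|x\|^2}d\Big)+\frac{\mathrm{KL}(\mu|\hat\mu)}d\Big).$$

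*Proof.* See Section A.3. ∎

These networks inject noise and average their iterates. Networks that contract to a fixed point do not attain the same rate.

**Corollary 3.** *Assume H1–H3. There are $c,C>0$, depending only on $(\nu,L,\delta)$, with the following property. Let $\tau\le c$. Consider the GDN (1), with $\mathsf I(W;Z)\le cd$ and a constant step $\gamma>0$. Suppose that almost surely $\gamma\|A\|_{\rm op}^2\le1$ and $H_W$ is $\varrho$-Lipschitz, where $\varrho<1$. Set*
$$D_0=\Big\lceil\frac C{1-\varrho}\log\frac2{\tau(1-\varrho)}\Big\rceil .$$
*If $D_0\le cd$, then $\mathcal E(x^{(D)})\ge c\tau^2/D_0$ for every $D\ge1$.*

*Proof.* See Section A.4. ∎

Under H1, the exact proximal map of $\gamma\mathcal R$ is $\varrho$-Lipschitz with $\varrho=1/(1+\gamma)$.

#### 2.2.1. Application to elastic-net marginal distributions

Consider the priors
$$\mu_\vartheta(dx)\propto\exp\Big(\sum_j\big(\beta_jx_j-\alpha_j|x_j|-\tfrac12\alpha_j'x_j^2\big)\Big)dx,\qquad \vartheta_j=(\beta_j,\alpha_j,\alpha'_j)\in\Theta=[-1,1]\times[1,2]^2 .$$
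The training set consists of $n$ independent copies of $(x,y)$, independent of the test pair. Let $\mathcal E^\star(n,D)=\inf\sup_\vartheta\mathcal E(\hat x)$. The infimum is over networks of depth $D$ whose maps do not depend on $\vartheta$, and whose weights consist of the training set and a seed.

**Corollary 4.** *Assume H2 and $\|A_0\|^2\ge\delta d$. There are $c,C>0$, depending only on $(L,\delta)$, such that for $\tau\le c$, $n\ge1$ and $1\le D\le cd$,*
$$c\Big(\frac1n+\frac{\tau^2}D\Big)\le\mathcal E^\star(n,D)\le C\Big(\frac1n+\frac{\tau^2}D\Big).$$
*Moreover, $c/n\le\mathcal E^\star(n,D)\le C/n$ for every $D\ge\min(\tau^2n,d)$. Hence a depth of order $\min(\tau^2n,d)$ is necessary and sufficient for the optimal statistical rate.*

*Proof.* See Section A.4. ∎

## 3. A general lower bound

The lower bound needs no product structure. It depends on the prior only through the skewness of the nominal posterior. Let $Q=A_0^\top A_0$, and let $\pi^0$ be the posterior of $x$ given $b^0=A_0x+w$. Define
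$$\mathsf S=\max_{B\in\{I,Q\}}\ \frac1d\sum_{j=1}^d\mathbb E\,\big|\kappa_{\pi^0}(Be_j,Qe_j,e_j)\big| .$$

**Theorem 5.** *Assume H1 and H2. There are $c,C>0$, depending only on $L$, such that every network of depth $D\ge1$ satisfies*
$$\sqrt{D\,\mathcal E(\hat x)}\ \ge\ c\,\tau\Big(\mathsf S-C\tau-C\sqrt{\frac{D+\mathsf I(W;Z)}d}\Big).$$

*Proof.* See Section A.1. ∎

**Lemma 6.** *Under H1–H3, $\mathsf S$ is bounded below by a positive constant depending only on $(\nu,L,\delta)$.*

*Proof.* See Section A.2. ∎

### 3.1. Sketch of the proof of Theorem 5

The operators consistent with the products seen by the network form an affine space. We grant two more products, $A\hat x$ and $A^\top(b-A\hat x)$. These determine the first-order optimality condition at $\hat x$. So if $\hat x$ were the posterior mode, it would remain the mode on the whole affine space.

The mean behaves differently. Its derivative along the affine space contains a third-moment term, which responds to the gains $\lambda_j$. After $D$ products, the average Fisher information about a gain is only $O(D)$. The next lemma, a weighted van Trees identity, converts these two facts into an error bound. Weights that depend on $Z$ are handled by a transport inequality on the affine space.

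**Lemma 7.** *Let $q\propto e^{-\Phi}\mathbf 1_{\mathcal K}$ be a density on an affine space, with $\Phi$ quadratic and $\mathcal K$ compact and convex. Let $\partial$ be the derivative in a fixed direction. Let $\omega$ be a Lipschitz function that vanishes at both ends of every chord of $\mathcal K$ in that direction. Set $\sigma=\omega\,\partial\Phi-\partial\omega$. Then for every Lipschitz $\varphi$,*
$$\int\omega\,\partial\varphi\,dq=\int\varphi\,\sigma\,dq,\qquad\int\sigma^2dq=\int\big(\omega^2\partial^2\Phi+(\partial\omega)^2\big)dq .$$

*Proof.* The functions $\partial(\omega\varphi e^{-\Phi})$ and $\partial(\omega^2\,\partial\Phi\,e^{-\Phi})$ integrate to zero on every chord. The first equals $(\omega\partial\varphi-\varphi\sigma)e^{-\Phi}$. The second equals $(\omega^2\partial^2\Phi+(\partial\omega)^2-\sigma^2)e^{-\Phi}$. ∎

## 4. Concluding remarks

Logarithmic depth reflects the cost of optimization. For non-Gaussian priors, reaching the Bayes risk requires integration, and in our setting no unrolled network beats the Monte Carlo rate $1/D$.

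Several questions remain. We have not determined the dependence of the constants on $L$, and the constant in Lemma 6 comes from compactness. Our upper bounds count only uses of the forward model, and do not bound the size of a ReLU network implementing the other steps. Finally, Theorem 5 applies to dependent priors, such as total variation with a ridge term, but we have bounded $\mathsf S$ below only for product priors.

## Appendix A. Proofs

Call $\pi\propto e^{-V}$ *1-strongly log-concave* if $V$ is 1-strongly convex on a Euclidean space, possibly with value $+\infty$ outside a convex set. Such a measure satisfies the Poincaré, Talagrand and logarithmic Sobolev inequalities [4, 15]:
$$\operatorname{Var}_\pi\varphi\le\int\|\nabla\varphi\|^2d\pi,\qquad \mathsf W_2^2(\pi',\pi)\le2\,\mathrm{KL}(\pi'|\pi)\le\int\Big\|\nabla\log\frac{d\pi'}{d\pi}\Big\|^2d\pi'.\tag{2}$$

### A.1. Proof of Theorem 5

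**Lemma 8.** *Let $\pi,\pi'$ be 1-strongly log-concave on $\mathbb R^d$.*

1. *We have $\Sigma_\pi\preceq I$, and $\|\int\bar\xi\,\langle\bar\xi,F\bar\xi\rangle\,d\pi\|\le2\|F\|$ for every matrix $F$. In particular $|\kappa_\pi(a,a',a'')|\le2\|a\|\|a'\|\|a''\|$.*
2. *If $B_1,B_2,B_3$ have spectral norm at most 1, then*
$$\sum_j|(\kappa_\pi-\kappa_{\pi'})(B_1e_j,B_2e_j,B_3e_j)|\le7\sqrt d\,\mathsf W_2(\pi,\pi').$$

*Proof.* The Poincaré inequality gives $\Sigma_\pi\preceq I$. It then gives
$$\operatorname{Var}_\pi\langle\bar\xi,F\bar\xi\rangle\le\int\|(F+F^\top)\bar\xi\|^2d\pi\le4\|F\|^2 .$$
Part 1 follows by Cauchy–Schwarz. Taking $F=aa^\top$ also shows that $\int\langle a,\bar\xi\rangle^4d\pi\le5\|a\|^4$.

For part 2, couple the centered variables so that $\mathbb E\|\bar\xi-\bar\xi'\|^2\le\mathsf W_2^2(\pi,\pi')$. Replace the three factors one at a time. By Hölder's inequality, the $i$-th replacement costs at most $\sqrt5\,(\mathbb E\langle B_ie_j,\bar\xi-\bar\xi'\rangle^2)^{1/2}$. The sum of this over $j$ is at most $\sqrt{5d}\,\mathsf W_2(\pi,\pi')$. ∎

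In the rest of this section, $C$ depends only on $L$. Set $k=D+2$, $s=\mathsf I(W;Z)$ and $\mathcal E=\mathcal E(\hat x)$. Lemma 8 gives $\mathsf S\le2L^4$. We may therefore assume $k\le d$, $s<\infty$ and $\mathcal E<\infty$, since the claim is trivial otherwise.

**Step 1: the transcript.** Let $\zeta$ be $\lambda$ plus an independent $\mathbf N(0,I/k)$ vector. Reveal $(W,x,w,\zeta)$, and then the following products in order:

- $Kx$, which determines $b$;
- $Kv_t$ and $K^\top A_0^\top u_t$ for $t\le D$, which determine the run of the network and $\hat x$;
- $K\hat x$, which determines $r=A_0^\top(b-A\hat x)$;
- $K^\top r$.

Let $T$ be all the revealed data. Let $P$ be the orthogonal projection onto the span of the vectors multiplied by $K^\top$, and $P'$ the corresponding projection for $K$. Both have rank at most $k$.

Let $\mathcal F$ be the affine space of pairs $(\lambda',G')$ that give the same products. Its directions are the pairs $(\eta,F)$ for which $E=\operatorname{diag}(\eta)+F$ satisfies $PE=EP'=0$. In particular,
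$$E\hat x=0,\qquad E^\top r=0.\tag{3}$$

Let $\mathbb P$ be the true law. Let $\mathbb Q$ be the law obtained by replacing $W$ with an independent copy. Under $\mathbb Q$, the conditional law of $Z$ given $T$ has the following density on $\mathcal F$:
$$q_T\propto e^{-\Phi}\mathbf 1_{\mathcal C},\qquad\Phi(\lambda',G')=\tfrac12\|\lambda'\|^2+\tfrac k2\|\lambda'-\zeta\|^2+\tfrac d2\|G'\|^2 .$$
To see this, first omit the conditioning on $\mathcal C$. Given $(W,x,w,\zeta)$, the vector $Z$ is then Gaussian with potential $\Phi$. Each product is a linear function of $Z$ determined by the past. By induction, the conditional law remains Gaussian with potential $\Phi$ on the current affine space. Conditioning on $Z\in\mathcal C$ multiplies this density by $\mathbf 1_{\mathcal C}$.

We have $\mathrm{KL}(\mathbb P|\mathbb Q)=s$. Hence $q_T$ is defined $\mathbb P$-almost surely, and the chain rule gives
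$$\mathbb E\,\mathrm{KL}\big(\mathbb P(Z\in\cdot\mid T)\,\big|\,q_T\big)\le s .$$
Here and below, expectations are under $\mathbb P$.

The measure $q_T$ is 1-strongly log-concave for the norm $(k\|\eta\|^2+d\|F\|^2)^{1/2}$. Apply (2) and select optimal couplings measurably [20, Corollary 5.22]. This gives $Z'=(\lambda',G')$, with conditional law $q_T$ given $T$, such that
$$\mathbb E\big[k\|\lambda-\lambda'\|^2+d\|G-G'\|^2\big]\le2s.\tag{4}$$
Since $k\le d$, the matrix $K'=\operatorname{diag}(\lambda')+G'$ satisfies $\mathbb E\|K-K'\|^2\le4s/k$.

**Step 2: the posterior mean along $\mathcal F$.** For $z\in\mathcal F\cap\mathcal C$, let $A_z$ be the corresponding operator, and set
$$\pi_z\propto\exp\big(-\mathcal R(\xi)-\tfrac12\|b-A_z\xi\|^2\big),\qquad\Delta(z)=\int\xi\,d\pi_z-\hat x,\qquad\Gamma=A_0^\top A_z .$$
Then $\mathbb E\|\Delta(Z)\|^2=d\,\mathcal E$ and $\|\Gamma\|_{\rm op}\le6L^2$.

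The vectors $b$, $\hat x$ and $r$ are constant on $\mathcal F$. By (3), the derivative of the log-likelihood in a direction with matrix $E$ is
$$\tau\langle A_0^\top(b-A_z\xi),E\xi\rangle=-\tau\langle\Gamma(\xi-\hat x),E(\xi-\hat x)\rangle .$$
The derivative of $\Delta$ is the covariance of $\xi$ with this function. Writing $\xi-\hat x=\bar\xi+\Delta$ gives
$$\partial\Delta=-\tau\,\Sigma_{\pi_z}(\Gamma^\top E+E^\top\Gamma)\Delta-\tau\int\bar\xi\,\langle\Gamma\bar\xi,E\bar\xi\rangle\,d\pi_z.\tag{5}$$

Lemma 8 now yields $\|\partial\Delta\|\le C\tau(\|E\|_{\rm op}\|\Delta\|+\|E\|)$. The segment from $Z$ to $Z'$ lies in $\mathcal F\cap\mathcal C$, and $\|K'-K\|_{\rm op}\le10$. Gronwall's inequality on this segment gives $\|\Delta(Z')\|\le C(\|\Delta(Z)\|+\tau\|K-K'\|)$. Therefore
$$\epsilon:=\big(\mathbb E\|\Delta(Z')\|^2\big)^{1/2}\le C\big(\sqrt{d\,\mathcal E}+\tau\sqrt{s/k}\big).\tag{6}$$

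**Step 3: the information bound.** For each $j$, put
$$p_j=(I-P)e_j,\qquad p'_j=(I-P')e_j,\qquad E_j=p_jp_j'^\top,\qquad F_j=E_j-e_je_j^\top .$$
Then $(e_j,F_j)$ is a direction of $\mathcal F$ with matrix $E_j$. Write $\partial_j$ for the derivative along it. We have $\|F_j\|\le\|Pe_j\|+\|P'e_j\|\le2$, so $\sum_j\|F_j\|^2\le4k$.

At a point $(\lambda',G')$ of $\mathcal C$, define
$$\omega_j=(1-|\lambda'_j|)(1-\|G'\|_{\rm op}/4)\in[0,1].$$
Only $\lambda'_j$ and $G'$ vary in the direction $(e_j,F_j)$. So $\omega_j$ vanishes at both ends of every chord of $\mathcal F\cap\mathcal C$ in this direction. Also $|\partial_j\omega_j|\le2$ and $\partial_j^2\Phi=1+k+d\|F_j\|^2$. The functions $\sigma_j$ of Lemma 7 therefore satisfy
$$\sum_j\int\sigma_j^2\,dq_T\le d(1+k)+4kd+4d\le7kd .$$

Let $B$ attain the maximum in $\mathsf S$. Put $t_j=\kappa_{\pi^0}(Be_j,Qe_j,e_j)$, which is a function of $(x,w)$ and hence of $T$. Define
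$$\mathcal I=-\mathbb E\sum_j\operatorname{sign}(t_j)\,\omega_j(Z')\,\langle Be_j,\partial_j\Delta(Z')\rangle .$$
Apply Lemma 7 conditionally on $T$ with $\varphi=\langle Be_j,\Delta\rangle$, and then use Cauchy–Schwarz. This gives
$$\mathcal I\le L^2\sqrt{7kd}\;\epsilon.\tag{7}$$

**Step 4: a lower bound on $\mathcal I$.** Evaluate everything at $Z'$. By (5),
$$-\tau^{-1}\langle Be_j,\partial_j\Delta\rangle=t_j+R_{1j}+R_{2j}+R_{3j},$$
where
$$\begin{aligned}
R_{1j}&=\langle Be_j,\Sigma_{\pi_{Z'}}(\Gamma^\top E_j+E_j^\top\Gamma)\Delta\rangle,\\
R_{2j}&=\kappa_{\pi_{Z'}}(Be_j,\Gamma^\top p_j,p'_j)-\kappa_{\pi_{Z'}}(Be_j,Qe_j,e_j),\\
R_{3j}&=(\kappa_{\pi_{Z'}}-\kappa_{\pi^0})(Be_j,Qe_j,e_j).
\end{aligned}$$

For the first remainder, $\|E_j\Delta\|\le|((I-P')\Delta)_j|$ and $\|E_j^\top\Gamma\Delta\|\le|((I-P)\Gamma\Delta)_j|$. Hence $\mathbb E\sum_j|R_{1j}|\le C\sqrt d\,\epsilon$.

For the second, $\Gamma=Q(I+\tau K')$. Lemma 8(1) gives $|R_{2j}|\le C(\tau+\|Pe_j\|+\|P'e_j\|)$. Hence $\sum_j|R_{2j}|\le C(\tau d+\sqrt{kd})$.

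For the third, $K'x=Kx$, so $b-A_{Z'}\xi=w-A_{Z'}(\xi-x)$. Likewise $b^0-A_0\xi=w-A_0(\xi-x)$. Thus
$$\nabla\log\frac{d\pi^0}{d\pi_{Z'}}(\xi)=(A_{Z'}^\top A_{Z'}-Q)(\xi-x)-\tau K'^\top A_0^\top w .$$
Its norm is at most $C\tau(\|\xi-x\|+\|A_0^\top w\|)$. We also have
$$\mathbb E\int\|\xi-x\|^2d\pi^0=2\,\mathbb E\operatorname{tr}\Sigma_{\pi^0}\le2d,\qquad\mathbb E\|A_0^\top w\|^2\le L^2d .$$
By (2), $\mathbb E\,\mathsf W_2^2(\pi^0,\pi_{Z'})\le C\tau^2d$. Lemma 8(2) then gives $\mathbb E\sum_j|R_{3j}|\le C\tau d$.

It remains to bound the main term. Before conditioning, $\mathbb E\|G\|_{\rm op}\le2$ [19, Theorem 7.3.1], and conditioning on $\|G\|_{\rm op}\le4$ lowers this mean. Also $\mathbb E|\lambda_j|\le1/2$, because $|\lambda_j|$ has a decreasing density on $[0,1]$. Since $\lambda$, $G$ and $(x,w)$ are independent, $\mathbb E[\omega_j(Z)|t_j|]\ge\mathbb E|t_j|/4$.

Moreover $|t_j|\le2L^4$ and $|\omega_j(Z')-\omega_j(Z)|\le|\lambda_j-\lambda_j'|+\|G-G'\|$. By (4),
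$$\mathbb E\sum_j\omega_j(Z')|t_j|\ge d\,\mathsf S/4-C\sqrt{sd}.$$
Collecting the four estimates,
$$\mathcal I\ge\tau\Big(d\,\mathsf S/4-C\big(\tau d+\sqrt{kd}+\sqrt{sd}+\sqrt d\,\epsilon\big)\Big).$$
Combine this with (7) and (6), and divide by $d$:
$$\tau\Big(\mathsf S/4-C\tau-C\sqrt{(k+s)/d}\Big)\le C\sqrt{k\,\mathcal E}.$$
Since $k\le3D$, the theorem follows. ∎

### A.2. Proof of Lemma 6

**Reduction to one dimension.** At least $\delta d/(2L^2)$ columns $a=A_0e_j$ satisfy $\|a\|^2\ge\delta/2$. Fix one of them, and write
$$b^0-ax_j=b_\perp+a\eta,\qquad b_\perp\perp a,\quad\eta\in\mathbb R .$$
Then $(b_\perp,\eta)$ is independent of $x_j$, and $b^0=b_\perp+at$ with $t=x_j+\eta$.

The law of $b^0-ax_j$ is a log-concave measure convolved with the standard Gaussian. Its density is smooth and positive, and the Hessian of its logarithm lies between $-I$ and $0$. So the conditional density $q$ of $\eta$ given $b_\perp$ satisfies
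$$-L^2\le(\log q)''\le0.\tag{8}$$
Also $\operatorname{Var}\eta\le(L^2+1)/\|a\|^2$. By Markov's inequality, with probability at least $1/2$ the variance of $q$ is at most $v_0=4(L^2+1)/\delta$. Let $\mathcal Q$ be the set of smooth densities that satisfy (8) and have variance at most $v_0$.

Let $m_q(t)$ and $v_q(t)$ be the mean and variance of the law proportional to $q(t-\xi)\nu(d\xi)$. These are the mean and variance of the $j$-th coordinate under $\pi^0$. Changing $t$ tilts $\pi^0$ exponentially in the direction $A_0^\top a=Qe_j$. Therefore
$$v_q'(t)=\kappa_{\pi^0}(e_j,Qe_j,e_j),\qquad m_q''(t)=\kappa_{\pi^0}(Qe_j,Qe_j,e_j).$$
It follows that
$$\mathsf S\ge\frac\delta{8L^2}\inf_{q\in\mathcal Q}J(q),\qquad J(q)=\int\big(|v_q'|+|m_q''|\big)(t)\,(q*\nu)(t)\,dt .$$

**Compactness.** Suppose that $J(q_i)\to0$ for a sequence in $\mathcal Q$. Since $J$ is invariant under translations of $q$, we may place every mode at 0.

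By (8), $|(\log q_i)'(u)|\le L^2|u|$, and hence $q_i(0)\le L$. The variance bound gives $q_i(0)\ge(12v_0)^{-1/2}$. Unimodality gives $q_i(u)\le1/|u|$. Applying this at $|u|=e/q_i(0)$ and using log-concavity, we get
$$q_i(u)\le q_i(0)\exp\big(1-q_i(0)|u|/e\big).$$
By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a positive density $q$ with exponential tails.

Along this subsequence, $q_i*\nu$, $m_{q_i}$ and $v_{q_i}$ converge locally uniformly to $q*\nu>0$, $m_q$ and $v_q$. Since $J(q_i)\to0$, we obtain $m_q''=0$ and $v_q'=0$ in the sense of distributions. Thus $m_q(t)=\alpha t+\alpha'$ and $v_q\equiv v>0$.

**The Laha–Lukacs argument.** Let $X\sim\nu$ and $\eta\sim q$ be independent, with cumulant generating functions $\Lambda_X$ and $\Lambda_\eta$. Given $X+\eta$, the variable $(1-\alpha)X-\alpha\eta$ has mean $\alpha'$ and variance $v$.

For small $\theta$, tilt the joint law by $e^{\theta(X+\eta)}$. This preserves these two moments and the independence of $X$ and $\eta$. Hence, near 0,
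$$(1-\alpha)\Lambda_X'-\alpha\Lambda_\eta'=\alpha',\qquad(1-\alpha)^2\Lambda_X''+\alpha^2\Lambda_\eta''=v .$$
Differentiating the first identity and substituting in the second gives $(1-\alpha)\Lambda_X''=v$. So $\Lambda_X$ is quadratic near 0, and $\nu$ is Gaussian. This contradicts H3. ∎

### A.3. Proof of Theorem 2

We first work with a fixed target $\pi\propto e^{-V}$, where $V$ is 1-strongly convex with a Lipschitz gradient. Write $\nabla V=g+g_0$, where evaluating $g$ costs one layer and $g_0$ is known. Assume that $g$ is $\theta$-Lipschitz, and that for some $M\ge\max(1,\theta)$,
$$\|g(\xi)-g(\xi')\|^2\le M\langle\nabla V(\xi)-\nabla V(\xi'),\xi-\xi'\rangle.\tag{9}$$

Let $\mathsf B$ be a two-sided Brownian motion. Let $X$ be the stationary solution of $dX=-\nabla V(X)dt+\sqrt2\,d\mathsf B$. Let $\tilde X$ be an adapted process, jointly stationary with $X$, whose path and mean can be computed without $g$. Set
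$$\rho^2=\mathbb E\|\tilde X_0-X_0\|^2,\qquad\beta=2\rho^2+\theta^2d/M^2 .$$

Put $Y^{(0)}=\tilde X_0$. For $\ell\ge1$, set $h=2^{-\ell}/(8M)$ and take an independent Poisson clock of rate $1/h$. Start at time $-2\ell$ from $Y=U=\tilde X_{-2\ell}$. Between rings of the clock, keep $U$ fixed and solve
$$dY=-\big(g(U)+g_0(Y)\big)dt+\sqrt2\,d\mathsf B .$$
At each ring, update
$$(Y,U)\leftarrow\big(Y-h(g(Y)-g(U)),\ Y\big).$$
Let $Y^{(\ell)}$ be the value of $Y$ at time 0. The scheme evaluates $g$ once at the start and once per ring.

**Lemma 9.** *For all $\ell\ge0$, $\mathbb E\|Y^{(\ell)}-X_0\|^2\le4^{-\ell}\beta$.*

*Proof.* The case $\ell=0$ is immediate, so let $\ell\ge1$. Let $\bar X_t$ be the value of $X$ at the last ring, or at the start if there has been none. Set
$$a=\mathbb E\|g(Y)-g(X)\|^2,\qquad\bar a=\mathbb E\|g(U)-g(\bar X)\|^2 .$$
All coefficients are Lipschitz, so Dynkin's formula applies. It gives $\bar a'=(a-\bar a)/h$ and
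$$\frac d{dt}\mathbb E\|Y-X\|^2=-2\,\mathbb E\langle Y-X,\nabla V(Y)-\nabla V(X)\rangle+h\,\mathbb E\|g(Y)-g(U)\|^2 .$$
In this identity, the mean effect of the jumps has cancelled the error from freezing $g$.

By strong convexity and (9), the first term on the right is at most $-\mathbb E\|Y-X\|^2-a/M$.

For the second term, let $(\mathsf P_u)$ be the semigroup of $X$, which is self-adjoint in $L^2(\pi)$. The spectral theorem gives
$$\mathbb E(\varphi(X_u)-\varphi(X_0))^2=2\langle\varphi,(I-\mathsf P_u)\varphi\rangle_\pi\le2u\int\|\nabla\varphi\|^2d\pi .$$
Apply this to the coordinates. The time since the last ring is independent of $X$ and has mean at most $h$, so $\mathbb E\|X-\bar X\|^2\le2hd$. Therefore
$$\mathbb E\|g(Y)-g(U)\|^2\le3(a+\bar a+2\theta^2hd).$$

Set $\Psi=\mathbb E\|Y-X\|^2+4h^2\bar a$. Since $h\le1/(8M)\le1/8$,
$$\Psi'\le-\mathbb E\|Y-X\|^2-(M^{-1}-7h)a-h\bar a+6\theta^2h^2d\le-\Psi+6\theta^2h^2d .$$
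Initially $\Psi\le2\rho^2$. At time 0 we obtain $\Psi\le2e^{-2\ell}\rho^2+6\theta^2h^2d\le4^{-\ell}\beta$. ∎

**The multilevel estimator.** For an integer $J\ge0$, set $N_\ell=\lceil4^J3^{-\ell}\rceil$ and
$$\hat x=\mathbb E\tilde X_0+\sum_{\ell=1}^J\frac1{N_\ell}\sum_{i=1}^{N_\ell}\big(Y^{(\ell)}-Y^{(\ell-1)}\big)_i .$$
The differences are independent of one another. The two terms within each difference share their Brownian motion.

By Lemma 9, the squared bias is at most $4^{-J}\beta$. The variance is at most $\sum_\ell9\cdot4^{-\ell}\beta/N_\ell\le27\cdot4^{-J}\beta$. The expected number of evaluations of $g$ is at most
$$\sum_{\ell=1}^J34M\ell2^\ell N_\ell\le68M4^J\sum_{\ell\ge1}\ell(2/3)^\ell=408M4^J .$$

Take the largest $J\ge1$ with $816M4^J\le D$. If there is none, take $J=0$, which needs no evaluation. Draw the clocks conditionally on the total number of evaluations being at most $D$. This event has probability at least $1/2$, so the mean squared error at most doubles. We obtain a network of depth $D$ such that, for an absolute constant $C$,
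$$\mathbb E\Big\|\hat x-\int\xi\,d\pi\Big\|^2\le C\beta\min(1,M/D).\tag{10}$$

**Application to the posterior.** Write $\hat\mu\propto e^{-\hat{\mathcal R}}$ and $\mathsf K=\mathrm{KL}(\mu|\hat\mu)$, which we assume finite.

We may assume that $\hat{\mathcal R}$ has a Lipschitz gradient. Indeed, the Moreau envelopes of $\hat{\mathcal R}-\|\cdot\|^2/2$ are convex, have Lipschitz gradients, and increase to that function as their parameter tends to zero [3]. Substituting an envelope raises $\mathsf K$ by at most the logarithm of the ratio of the normalizing constants. This tends to zero, and (10) does not involve the Lipschitz constant of $g_0$.

Let $\hat\pi_y$ be the posterior under $\hat\mu$. By (2) and the chain rule,
$$\mathbb E\,\mathsf W_2^2(\pi_y,\hat\pi_y)\le2\,\mathbb E\,\mathrm{KL}(\pi_y|\hat\pi_y)\le2\mathsf K.\tag{11}$$
Apply (10) to $\pi=\hat\pi_y$, conditionally on $y$. Together with (11), this gives
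$$d\,\mathcal E(\hat x)\le4\mathsf K+C\min(1,M/D)\,\mathbb E\beta.\tag{12}$$

*Part 1.* Take $g=\nabla_xf(y|\cdot)$ and $\theta=M$. Condition (9) follows from the monotonicity of $\nabla\hat{\mathcal R}$ and the Baillon–Haddad inequality [3],
$$\|g(\xi)-g(\xi')\|^2\le M\langle g(\xi)-g(\xi'),\xi-\xi'\rangle .$$
Let $\tilde X$ be constant and equal to the mean $x_0$ of $\hat\mu$. By (2), $\mathbb E\|x-x_0\|^2\le4\mathsf K+2d$. By (11),
$$\mathbb E\rho^2\le4\mathsf K+2\,\mathbb E\|x-x_0\|^2\le12\mathsf K+4d .$$
Now (12) gives the claim.

*Part 2.* Take
$$g_0(\xi)=\nabla\hat{\mathcal R}(\xi)+A_0^\top(A_0\xi-b),\qquad g(\xi)=A^\top(A\xi-b)-A_0^\top(A_0\xi-b).$$
Then $g$ is $\theta$-Lipschitz with $\theta=35L^2\tau\le1$, so (9) holds with $M=1$.

Let $\tilde X$ be the stationary diffusion with drift $-g_0$, driven by $\mathsf B$. The strong monotonicity of $g_0$ gives
$$\frac d{dt}\|X-\tilde X\|^2\le-\|X-\tilde X\|^2+\|g(X)\|^2 .$$
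By stationarity, $\rho^2\le\int\|g\|^2d\hat\pi_y$. At the true signal, $g(x)=\tau(QKx-K^\top A_0^\top w)$. Using (11),
$$\mathbb E\rho^2\le2\,\mathbb E\|g(x)\|^2+4\mathsf K\le C\tau^2(\mathbb E\|x\|^2+d)+4\mathsf K .$$
Again (12) gives the claim. ∎

### A.4. Proofs of Theorem 1 and the corollaries

**Proof of Theorem 1.** By Lemma 6, we can choose $c$ so small that the parenthesis in Theorem 5 is at least $\mathsf S/2$ whenever $\tau$, $D/d$ and $\mathsf I(W;Z)/d$ are at most $c$. Decreasing $c$ if necessary gives part 1.

For part 2, apply Theorem 2(2) with $\hat\mu=\mu$. Then fix a seed whose excess risk is no larger than the average over seeds. ∎

**Proof of Corollary 3.** For $D\le D_0$ the claim follows from Theorem 1, so let $D>D_0$.

The layer map in (1) is a $\varrho$-contraction. Its fixed point $x^\infty$ satisfies $\|x^{(t)}-x^\infty\|\le\varrho^t\|x^\infty\|$. Since $\varrho^{D_0}\le1/2$, we get $\|x^\infty\|\le2\|x^{(D)}\|$. Hence
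$$\|x^{(D_0)}-x^{(D)}\|\le4\varrho^{D_0}\|x^{(D)}\| .$$
Also $\mathbb E\|m(y)\|^2\le d\int\xi^2d\nu$. Applying Theorem 1 to $x^{(D_0)}$, we obtain constants $c_1,C_1>0$ such that
$$c_1\tau/\sqrt{D_0}\le\sqrt{\mathcal E(x^{(D_0)})}\le3\sqrt{\mathcal E(x^{(D)})}+C_1\varrho^{D_0}.$$
Finally, $\sqrt{D_0}\,\varrho^{D_0}\le(1-\varrho)^{-1/2}e^{-(1-\varrho)D_0/2}$. This is at most $c_1\tau/(2C_1)$ when the constant in the definition of $D_0$ is large enough. ∎

**Proof of Corollary 4.** *Upper bounds.* Each coordinate follows a minimal exponential family with sufficient statistic $(\xi,-|\xi|,-\xi^2/2)$. On $\Theta$, the Hessian of its log-partition function lies between $cI$ and $CI$.

Let $\hat\vartheta_j$ maximize the likelihood of the $j$-th coordinates of the training signals over $\Theta$. The first-order optimality condition bounds $c\|\hat\vartheta_j-\vartheta_j\|$ by the norm of the centered empirical mean of the sufficient statistic. Hence
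$$\mathbb E\,\mathrm{KL}(\mu_\vartheta|\mu_{\hat\vartheta})\le C\sum_j\mathbb E\|\hat\vartheta_j-\vartheta_j\|^2\le Cd/n .$$
Theorem 2(2) with $\hat\mu=\mu_{\hat\vartheta}$ gives $\mathcal E^\star(n,D)\le C(1/n+\tau^2/D)$ for every $D\ge1$. If $D\ge d$, the network can read $A$ and output the mean of $\hat\pi_y$. Then (11) gives $\mathcal E^\star(n,D)\le C/n$.

*Lower bounds.* Apply Theorem 1 to the prior with all $\vartheta_j=(0,1,1)$. Here $\mathsf I(W;Z)=0$, so $\mathcal E^\star(n,D)\ge c\tau^2/D$ for $D\le cd$.

It remains to prove the bound $c/n$ at every depth. Fix $\alpha_j=\alpha'_j=1$, and draw the $\beta_j$ independently with density $\cos^2(\pi u/2)$ on $[-1,1]$. Let $\sigma_j$ be the derivative in $\beta_j$ of the log joint density of $\beta$, the $n$ training signals and the test signal. Then $\mathbb E\sigma_j^2\le\pi^2+n+1$.

Given the signals, the law of the observations and the seed does not depend on $\beta$. Integration by parts in $\beta_j$ therefore gives
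$$\mathbb E[(\hat x_j-m_j)\sigma_j]=\mathbb E\,\partial_{\beta_j}m_j=\mathbb E(x_j-m_j)^2 .$$

Let $V_y$ be the negative log posterior density. Integration by parts under $\pi_y$ gives $\mathbb E[(x_j-m_j)\,\partial_{x_j}V_y(x)]=1$. The variable
$$\partial_{x_j}V_y(x)=x_j+\operatorname{sign}x_j-\beta_j-(A^\top w)_j$$
has second moment at most $C$. By Cauchy–Schwarz, $\mathbb E(x_j-m_j)^2\ge1/C$. A second use of Cauchy–Schwarz gives $\mathbb E(\hat x_j-m_j)^2\ge c/n$. Averaging over $j$ completes the proof. ∎
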